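# Exact Unlearning in Small Memory: Keep a Few Draws, Forget Many Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unlearning algorithm trains on a dataset $S$ and must later remove a set $U\subseteq S$ using only what it has stored. Lu, Sekhari and Sridharan (2025) obtained exact unlearning for linear classification in sublinear memory by weakening the comparison with retraining. For $K$ deletions in dimension $d$ with margin $\gamma$, their algorithm stores $\widetilde O(Kd^2/\gamma^2)$ points. We show that neither the weakening nor the linear growth in $K$ is necessary. We give algorithms whose entire state after deletion has exactly the law of a fresh run on $S\setminus U$. In the noise model of Lu et al., $O(d\log T)$ bits suffice for $T$ samples. For separable data with no margin, $O(d)$ points suffice for error $O(Kd/T)$ at constant confidence. Up to logarithms, the same holds for every VC class in the realizable case. For proper learning of classes of size $2^d$, we prove upper and lower bounds of the form $d\,2^{\Theta(Kd/(\varepsilon T))}$ on the memory needed for error $\varepsilon$, valid until this quantity reaches $1/\varepsilon$.

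## 1. Introduction

People who contribute data to a learning system may later withdraw it. Machine unlearning (Cao and Yang, 2015) asks that the system then behave as though the data had never arrived. Retraining achieves this, but it requires keeping the whole training set, which is costly and exposes that set to anyone who breaks in.

Known lower bounds suggest that much storage is unavoidable. Testing linear separability after a constant number $K$ of deletions takes $\Omega(d^{K-1})$ bits (Cherapanamjeri et al., 2025). Even the canonical threshold learner must retain information linear in $K$ (Radić et al., 2026). Lu et al. (2025) introduced *system-aware unlearning*, in which the state need only match a run on $S'\setminus U$ for a subset $S'\subseteq S$ chosen by the designer. Their main theorem gives sublinear memory for linear classification in this sense.

Those lower bounds, however, prescribe the output. We prescribe only its risk. This lets us store a few independent draws from a randomized learner that depends weakly on each point. A deletion discards some of the draws, and the survivors are distributed exactly as if the point had been absent.

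**Contributions.**

- We give two general constructions that unlearn exactly with $S'=S$, which is the strongest form of the definition (Section 3).
- For linear classification, they use memory independent of $K$, for all separable distributions and in the noise model of Lu et al. (Theorems 4.1 and 4.2).
- Under the definition and deletion count of Lu et al., we remove the dimension from the size of the core set and replace $Kd^2$ by $K+d$ in the risk (Theorem 4.3).
- We extend the results to general classes with no eluder dimension or stability assumption, and prove a matching lower bound for finite classes (Section 5).

The table omits logarithmic factors.

| Result | Assumption | $S'=S$ | Memory | Excess risk |
|---|---|---|---|---|
| Lu et al. | linear noise, margin $\gamma$ | no | $Kd^2/\gamma^2$ points | $Kd^2/(\gamma^2T)$ |
| Theorem 4.3 | linear noise, margin $\gamma$ | no | $K/\gamma^2$ points | $(K+d)/(\gamma^2T)$ |
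| Theorem 4.2 | linear noise, margin $\gamma$ | yes | $d$ bits | $(K+1/\gamma)d/T$ |
| Theorem 4.1 | separable, no margin | yes | $d$ points | $Kd/T$ |
| Theorem 5.1 | VC dimension $d$, realizable | yes | $d$ points | $Kd/T$ |
| Theorem 5.2 | $2^d$ hypotheses, any noise | yes | $d$ bits | $\sqrt{\mathrm{opt}\cdot d/T}+Kd/T$ |

In the first two rows, $K$ counts only deletions from $S'$. In the other rows it counts all deletions.

## 2. Setup and Unlearning Definition

Let $\mathcal Z=\mathcal X\times\{\pm1\}$. A dataset is a finite multiset in $\mathcal Z$. Its points carry no indices, so a fresh run cannot see which positions were deleted. We write $n_z(S)$ for the multiplicity of $z$, and $S-z$ for $S$ with one copy of $z$ removed.

For a distribution $\mathcal D$ and a class $\mathcal F$, let $\mathrm{err}(f)=\Pr_{\mathcal D}[f(x)\ne y]$ and $\mathrm{opt}=\inf_{f\in\mathcal F}\mathrm{err}(f)$. The excess risk is $\mathcal E(f)=\mathrm{err}(f)-\mathrm{opt}$. We call $\mathcal D$ *realizable* if some $f\in\mathcal F$ has error zero. We assume the usual measurability conditions.

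The *state* $\mathsf I_A(S,U)$ is everything that algorithm $A$ stores after learning $S$ and deleting $U$. It determines the predictor. An update sees only the state, the points being deleted, and fresh randomness.

**Definition 2.1** (Lu et al., 2025). $A$ is an *exact system-aware unlearning algorithm* if every $S$ has a subset $S'$ such that $\mathsf I_A(S,U)$ and $\mathsf I_A(S'\setminus U,\emptyset)$ have the same law for all $U\subseteq S$. Following Neel et al. (2021), we call $A$ *perfect* if $S'=S$ always works.

A perfect algorithm also satisfies the traditional definition of exact unlearning, which compares only the predictors.

The integers $1\le K<T$ and the confidence $\delta\le 1/2$ are fixed parameters, shared by the original run and the fresh run. (The query threshold of Lu et al. fixes $T$ in the same way.) We describe our algorithms on inputs of at most $T$ points. A larger input can be stored whole until it has shrunk to that size.

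In risk bounds, $S\sim\mathcal D^T$. As in Lu et al., $U$ may depend arbitrarily on $S$ but not on the algorithm's coins. Appendix A discusses related work.

### 2.1 What Is Gained by Requiring $S'=S$?

The set $S'$ is chosen while the deleted points are still visible, so it can record them. Consider an algorithm that stores inputs of size at most two whole. On $\{z_1,z_2,(x,y)\}$ it stores $\{z_1\}$ if $y=1$ and $\{z_2\}$ otherwise. This is compatible with exact system-aware unlearning, yet the state reveals $y$ after $(x,y)$ is deleted. For a perfect algorithm, the law of the state depends on $S\setminus U$ alone.

## 3. Perfect Unlearning via Stored Draws

### 3.1 Light Samplers

A *sampler* assigns to each dataset $S$ a distribution $P_S$ over summaries. A summary $c$ determines a predictor and a finite set $\mathrm{supp}(c)$ of points of $S$.

**Definition 3.1.** A sampler is *$p$-light* if there is a function $\alpha(c,z,n)\in[0,1]$, not depending on $n$ when $z\notin\mathrm{supp}(c)$, such that for all $S$ and $z\in S$,
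$$(1-p)\,P_{S-z}(dc)=\alpha\big(c,z,n_z(S)\big)\,P_S(dc).\tag{1}$$

> **Algorithm 1.** Set $p=1/(K+1)$ and $L=\lceil e\ln(2/\delta)\rceil$. Fix a $p$-light sampler.
>
> **Learn$(S)$.** Create $L$ independent slots. With probability $(1-p)^{T-|S|}$, fill a slot with a draw $c\sim P_S$ and the counts $n_z(S)$ for $z\in\mathrm{supp}(c)$. Otherwise leave it empty.
>
> **Delete$(z)$.** Independently keep each stored $c$ with probability $\alpha(c,z,n_z)$, and otherwise empty its slot. Decrease every stored count of $z$ by one.
>
> **Predict** with the first filled slot, or with a fixed default if there is none.

**Theorem 3.2.** *Algorithm 1 is perfect. Let $|S|=T$, $|U|\le K$, and let $B$ be a set of summaries. After deleting $U$, the probability that all slots are empty or that the first filled slot lies in $B$ is at most $\delta/2+e\,P_S(B)$.*

**Proof.** The state and $z$ determine $\alpha$. Suppose the state has the law of Learn$(S)$. By (1), after Delete$(z)$ a slot is filled and holds $c$ with measure
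$$(1-p)^{T-|S|}\,\alpha\,P_S(dc)=(1-p)^{T-|S-z|}\,P_{S-z}(dc).$$
The slots remain independent, and the counts are those of $S-z$. This is the law of Learn$(S-z)$. Induction on $|U|$ shows that the algorithm is perfect.

Since $(1-p)^K\ge1/e$, all slots are empty with probability at most $(1-1/e)^L\le\delta/2$. Otherwise the first filled slot has law $P_{S\setminus U}$. Iterating (1) gives $P_{S\setminus U}(B)\le(1-p)^{-K}P_S(B)\le eP_S(B)$. ∎

### 3.2 Gibbs Lists

For a finite class $\mathcal F$ and a parameter $\lambda\ge1$, put $\eta=\lambda/K$ and $\ell(f,z)=\mathbb 1\{f(x)\ne y\}$. Define
$$Q_S(f)\propto\exp\Big(-\eta\sum_{z\in S}\ell(f,z)\Big),\qquad \rho_j=e^{\eta(K-j)}.$$
The ratio $Q_{S-z}/Q_S$ involves a normalizing constant that depends on all the data. Plain rejection would therefore leave a trace of $z$ in the number of surviving draws. The next update avoids this.

> **Algorithm 2.**
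>
> **Learn$(S)$.** Let $j=T-|S|$. If $j>K$, store nothing. Otherwise draw $N$ from the geometric law on $\{1,2,\dots\}$ with mean $\rho_j$. Store $j$ and independent draws $f_1,\dots,f_N\sim Q_S$.
>
> **Delete$(z)$.** If the state is empty or $j=K$, store nothing. Otherwise:
> 1. Set $\tau_1=1$. Let $\tau_2<\dots<\tau_N$ be $N-1$ independent uniform points of $[1,\rho_j]$, sorted.
> 2. Set $\tau_i'=\tau_i\,e^{-\eta\ell(f_i,z)}$.
> 3. Keep the $f_i$ with $\tau_i'\le\rho_{j+1}\min_k\tau_k'$, in increasing order of $\tau_i'$. Increase $j$ by one and discard the times.
>
> **Predict** with the first entry, or with a fixed default if the state is empty.

**Theorem 3.3.** *Algorithm 2 is perfect. Its list never grows and has expected length at most $e^\lambda$. If $|S|=T$ and $|U|\le K$, its predictor has law $Q_{S\setminus U}$.*

The proof, in Appendix B, views the list as the beginning of a Poisson process. A deletion moves each arrival by a factor of at most $e^\eta$, so no unlisted arrival can enter the shortened window.

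## 4. Unlearning for Linear Classification

In this section $\mathcal X=\mathbb R^d$ and the predictors are $x\mapsto\mathrm{sign}(w^\top x)$.

### 4.1 Separable Data

**Assumptions.** Some $u\in\mathbb R^d$ satisfies $y\,u^\top x>0$ almost surely. We need no margin and no norm bound.

We use a randomized support vector machine. Put $\phi(z)=(yx,1)\in\mathbb R^{d+1}$. Mark each copy of each point independently with probability $p$. Give each marked copy an independent target $t$, uniform on $[1,2]$. Among all $v=(w,\xi)\in\mathbb R^d\times[0,\infty)$ with
$$\langle v,\phi(z)\rangle\ge t\quad\text{for every marked pair }(z,t),$$
minimize $\xi$, and then $\|w\|$. The slack $\xi$ makes the sampler well defined on inseparable inputs too.

The summary $c$ is the set of pairs whose constraints are tight. Let $v_c=(w_c,\xi_c)$ be the solution under those constraints alone. The predictor is $w_c$. Define
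$$\nu_c(z)=\Pr_{t\sim\mathrm{Unif}[1,2]}\big[t\ge\langle v_c,\phi(z)\rangle\big],\qquad
\alpha(c,z,n)=\frac{1-p}{1-p\,\nu_c(z)}\cdot\begin{cases}1-1/n,&z\in\mathrm{supp}(c),\\ 1,&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 4.1.** *This sampler is $p$-light with $\alpha$ given by (2). With it, Algorithm 1 is perfect and stores at most $(d+1)\lceil e\ln(2/\delta)\rceil$ points, each with a target and a count. After up to $K$ deletions, with probability at least $1-\delta$,*
$$\mathrm{err}(w)\le\frac{4(K+1)\big(d+3+\ln(1/\delta)\big)}{T}.$$

**Proof Sketch.** Random targets make the tight vectors $\phi(z)$ linearly independent. A copy outside the summary affects the density of $c$ only through the factor $1-p\nu_c(z)$, which gives (2). Comparing the marking rates $p$ and $p/2$ bounds the error before deletion, and Theorem 3.2 transfers the bound. Appendix C has the full proof.

**Training and Deletion Time.** Each slot requires one linear program and one convex quadratic program, with at most $T/(K+1)$ marked points in expectation. With $v_c$ cached, a deletion takes $O(d)$ arithmetic operations per slot, because $z$ can match only a stored point whose target equals $\langle v_c,\phi(z)\rangle$.

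### 4.2 Noisy Labels

**Assumptions.** We now adopt the model of Lu et al.: $\|x\|\le1$, and $\mathbb E[y\mid x]=u^\top x$ for some $\|u\|\le1$. Let $\mu(\gamma)=\Pr[|u^\top x|\le\gamma]$.

Their main theorem stores $N_T=O(dT^\kappa\log T)$ points and tolerates $K\asymp\gamma^2T^\kappa/(d\log T\log(1/\delta))$ core set deletions. Here $\kappa$ is tunable and $\gamma$ is their margin parameter $\bar\varepsilon$. Its excess risk is $\widetilde O(N_T/T)$. Eliminating $\kappa$ gives the first row of our table.

Their printed bound has no additive term for points of low margin, although some such term is necessary. If $x$ is uniform on $\{e_1,e_2\}$ and $u=(1/2,\pm T^{-1/2})$, the usual two-point argument forces excess risk $\Omega(T^{-1/2})$ with constant probability. The table therefore compares the bounds at $\mu(\gamma)=0$.

**Theorem 4.2.** *Run Algorithm 2 with $\lambda=1$ on the classifiers given by a $1/T$-net of the unit ball, of size at most $(3T)^d$. It is perfect, stores no data points, and uses $O(d\log T)$ bits in expectation. After up to $K$ deletions, with probability at least $1-\delta$, for all $\gamma\in(0,1]$,*
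$$\mathcal E(w)\le2\gamma\mu(\gamma)+O\!\left(\frac{(K+1/\gamma)\big(d\log T+\log(1/\delta)\big)}{T}\right).$$

Deletions take $O(d)$ expected time here. We do not claim efficient training, since the net is exponentially large.

### 4.3 Free Deletions Outside a Core Set

One benefit of $S'\ne S$ is that deletions outside $S'$ use no capacity. The following efficient algorithm keeps this benefit. It is directly comparable to that of Lu et al.

> **Algorithm 3.** Fix $\gamma\in(0,1]$ and $m=4(2K+1)/\gamma^2$. Break all ties by fixed rules.
>
> **Learn$(S)$.** If $|S|\le m$, store $C=S$. Otherwise:
> 1. Let $\hat w$ minimize $\sum_S(w^\top x-y)^2$ over $\|w\|\le1$. Let $S_+=\{z\in S:y\hat w^\top x\ge\gamma/2\}$.
> 2. Start from $C=\emptyset$ and $v=0$. While some $z\in S_+\setminus C$ has $yv^\top x\le K$, add $z$ to $C$ and add $yx$ to $v$.
> 3. Store $C$.
>
> **Delete$(U)$.** Replace $C$ by $C\setminus U$.
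>
> **Predict** with $w=\sum_{(x,y)\in C}yx$.

**Theorem 4.3.** *Algorithm 3 is an exact system-aware unlearning algorithm with $S'=C$, and $|C|\le4(2K+1)/\gamma^2$. Under the assumptions of Section 4.2, with probability at least $1-\delta$, every $U$ that removes at most $K$ points of $C$ leaves*
$$\mathcal E(w)\le\gamma\mu(\gamma)+O\!\left(\frac{K+d+\log(1/\delta)}{\gamma^2T}+\frac{d\log T}{T}\right).$$

## 5. Extension to General Function Classes

For general classes, Lu et al. bound the memory by an eluder-type dimension and assume a uniformly stable regression oracle. We need neither condition.

### 5.1 Classes of Finite VC Dimension

**Assumptions.** $\mathcal F$ has VC dimension $d\ge1$, and $\mathcal D$ is realizable.

Our sampler is a boosting procedure in which each point has a total sampling budget of $p$. Let $R=\lceil\log_2T\rceil$ and $\omega_1(z)=1/T$. In rounds $t=1,\dots,R$:

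1. Call $z$ *active* if $\sum_{s\le t}\omega_s(z)\le p$. Put $r_t(z)=\omega_t(z)$ if $z$ is active, and $r_t(z)=0$ otherwise.
2. Select each copy of each $z$ independently with probability $1-e^{-r_t(z)}$. Let $C_t$ be the set of selected values.
3. By a fixed rule depending only on $C_t$, choose $f_t\in\mathcal F$, consistent with $C_t$ whenever possible.
4. Put $\omega_{t+1}(z)=\omega_t(z)/2$ if $f_t(x)=y$, and $\omega_{t+1}(z)=8\omega_t(z)$ otherwise.

The summary is $(C_1,\dots,C_R)$, with support $\bigcup_tC_t$. It predicts by the majority vote of $f_1,\dots,f_R$, which need not lie in $\mathcal F$.

**Theorem 5.1.** *This sampler is $p$-light, so with it Algorithm 1 is perfect. Let $\bar d=d+\ln(R/\delta)$. With probability at least $1-\delta$, the algorithm stores $O(\bar d\log T\log(1/\delta))$ points with their counts, and after up to $K$ deletions its error is*
$$O\!\left(\frac{K\bar d\log T+d\log^2T}{T}\right).$$

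### 5.2 Finite Classes with Arbitrary Noise

**Theorem 5.2.** *Let $\mathcal F$ be finite, let $\mathcal D$ be arbitrary, and put $H=\ln(2|\mathcal F|/\delta)$. Algorithm 2 uses $O(e^\lambda\log(2|\mathcal F|)+\log(K+1))$ bits in expectation. After up to $K$ deletions, with probability at least $1-\delta$, its predictor $\hat f\in\mathcal F$ satisfies*
$$\mathcal E(\hat f)\le4\sqrt{\frac{\mathrm{opt}\cdot H}{T}}+\frac{2KH/\lambda+2K+6H}{T}.$$

By Sauer's lemma, this covers every class of VC dimension $d$ on a finite domain, with $\ln|\mathcal F|\le d\ln(|\mathcal X|+1)$.

### 5.3 Can the Tradeoff Be Improved?

Theorem 5.2 pays a factor $e^\lambda$ in memory to divide the term $KH/T$ by $\lambda$. For predictors in $\mathcal F$ this exponential price is necessary. It remains necessary if only the predictor has to forget, and only approximately.

**Theorem 5.3.** *There is a constant $c_0>0$ such that, whenever $K/T\le\varepsilon\le c_0\min\{Kd/T,\,1/d\}$, some class $\mathcal F$ with $|\mathcal F|\le2^d$ has the following property. Let $A$ output members of $\mathcal F$ and store at most $M$ bits in expectation on each dataset of size $T$. Suppose that:*

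1. *for $|S|=T$ and $|U|\le K$, the law of its predictor is within total variation distance $1/16$ of a law depending only on $S\setminus U$;*
2. *for every realizable $\mathcal D$ and every rule choosing at most $K$ deletions from $S\sim\mathcal D^T$, its error is at most $\varepsilon$ with probability at least $15/16$.*

*Then*
$$M\ge c_0\min\Big\{d\,2^{c_0Kd/(\varepsilon T)},\ 1/\varepsilon\Big\}.$$

**Proof Sketch.** We place $\Theta(d)$ rare points so that $K$ deletions can erase all copies of $k\asymp Kd/(\varepsilon T)$ randomly chosen ones. The new predictor must often mislabel half of the erased points. A fixed accurate predictor does so for at most a $2^{-k}$ fraction of requests, so the state must be able to produce $2^{\Omega(k)}$ different accurate predictors. We build the class so that each one reveals $\Omega(d)$ further bits of a secret string. Appendix D has the full proof.

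**Memory Required for Unlearning.** Suppose also that $\varepsilon$ exceeds a large constant times $(K+d)/T$. Theorem 5.2 with $\delta=1/16$ and $\lambda=\max\{1,4KH/(\varepsilon T)\}$ then reaches error $\varepsilon$ on realizable data with $d\,2^{O(Kd/(\varepsilon T))}$ bits, plus the counter $j$. Apart from the counter, the two bounds agree up to constants, including the one in the exponent, until the lower bound reaches $1/\varepsilon$.

## 6. Conclusion

Exact unlearning of the whole state is possible with memory close to that of a single model or compression set. Our perfect algorithms pay for this with a term of order $Kd/T$ in the risk, up to logarithms. They fix $T$ and $K$ in advance, assume requests oblivious to their coins, and promise accuracy only for the first $K$ deletions.

Two questions remain open. Theorem 5.3 uses a specially built class, so it does not decide whether halfspaces admit perfect unlearning with error $\widetilde O((K+d)/T)$ and $\mathrm{poly}(d,\log T)$ stored points. We also do not know whether Theorem 5.1 extends to arbitrary noise on infinite domains.

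## References

- Alon, Livni, Malliaris, Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
- Bermudez, Perlaza, Esnaola. Machine unlearning for Gibbs supervised learning algorithms. arXiv:2609.29409, 2026.
- Blumer, Ehrenfeucht, Haussler, Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- Boucheron, Bousquet, Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
- Bousquet, Hanneke, Moran, Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- Cao, Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.
- Chazelle, Friedman. A deterministic view of random sampling and its use in geometry. Combinatorica, 1990.
- Cherapanamjeri, Garg, Rajaraman, Sekhari, Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
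- Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- Clarkson, Shor. Applications of random sampling in computational geometry, II. Discrete & Computational Geometry, 1989.
- Freund. Boosting a weak learning algorithm by majority. Information and Computation, 1995.
- Ghazi, Kamath, Kumar, Manurangsi, Sekhari, Zhang. Ticketed learning–unlearning schemes. COLT, 2023.
- Huang, Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.
- Li, El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Transactions on Information Theory, 2018.
- Lu, Sekhari, Sridharan. System-aware unlearning algorithms: use lesser, forget faster. ICML, 2025. arXiv:2506.06073.
- Maddison, Tarlow, Minka. A* sampling. NeurIPS, 2014.
- McSherry, Talwar. Mechanism design via differential privacy. FOCS, 2007.
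- Neel, Roth, Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. ALT, 2021.
- Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- Radić, Singhal, Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- Regehr, Kamath, Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- Sekhari, Acharya, Kamath, Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.
- Servedio. Smooth boosting and learning with malicious noise. JMLR, 2003.
- Ullah, Mai, Rao, Rossi, Arora. Machine unlearning via algorithmic stability. COLT, 2021.
- Vadhan. Constructing locally computable extractors and cryptosystems in the bounded-storage model. Journal of Cryptology, 2004.
- Vander Woude, Dixon, Pavan, Radcliffe, Vinodchandran. Neighborhood variants of the KKM, Lebesgue, and Sperner lemmas. Preprint, 2023.

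## A. Related Work

**Memory for unlearning.** Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study exact empirical risk minimization and realizability testing. Radić et al. (2026) prove lower bounds for a given learner, such as the canonical threshold rule or the hard margin SVM. None of these conflicts with our results, because our learners may misclassify a few training points. Theorem 5.3 differs in applying to every accurate proper learner. Regehr et al. (2026) nearly determine the optimal risk for smooth strongly convex losses when storage is unrestricted.

**Simple baselines.** Storing sums (Cao and Yang, 2015) gives perfect unlearning for ridge regression with $O(d^2)$ numbers and any number of deletions. This is already a strong baseline in the model of Section 4.2, where the advantage of Theorem 4.2 over it is the nearly linear memory. Least squares does not learn arbitrary separable distributions, so it does not give Theorem 4.1. Storing an entire random subsample is also perfect, but error $Kd/T$ then takes about $T/K$ points.

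**Stability and privacy.** Ullah et al. (2021) obtain exact unlearning by rejection sampling from a stable learner, and they recompute from the retained data after a rejection. Algorithm 1 uses the same kind of accept-or-reject step. What we add is a likelihood ratio computable from the summary, together with a fresh run that imitates the rejections, so that the data can be discarded.

Differential privacy gives approximate unlearning with one stored model (Sekhari et al., 2021; Huang and Canonne, 2023), but it cannot learn thresholds on the real line (Alon et al., 2019). The law $Q_S$ is the exponential mechanism of McSherry and Talwar (2007). Bermudez et al. (2026) unlearn a Gibbs measure by tilting the whole measure. Algorithm 2 carries out that tilt on a short list of draws.

**Borrowed techniques.** The Poisson representation of sampling appears in Maddison et al. (2014) and Li and El Gamal (2018). The comparison of two sampling rates goes back to Clarkson and Shor (1989) and Chazelle and Friedman (1990). The optimal SVM rate without deletions is due to Bousquet et al. (2020).

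Section 5.1 builds on the reweighting methods of Freund (1995) and Clarkson (1995), with a weight limit in the spirit of Servedio (2003). The size bound in Theorem 4.3 is the argument of Novikoff (1962). Our lower bound addresses a long secret through an expander, as in bounded-storage cryptography (Vadhan, 2004). Vander Woude et al. (2023) prove a related exponential count of the outputs near one input.

## B. Proofs from Section 3

**Proof of Theorem 3.3.** Take a Poisson process on $\mathcal F\times(0,\infty)$ with intensity $Q\otimes d\tau$, where $Q$ is a distribution on $\mathcal F$. Order its points $(f_i,\tau_i)$ by time. The labels $f_i$ are independent draws from $Q$, independent of the times. For $\rho\ge1$, define the *$\rho$-list* as the sequence of labels with $\tau_i\le\rho\tau_1$. Rescaling all times by a common factor does not change it.

Let $N$ be the length of this list. The time $\tau_1$ is standard exponential. Given $\tau_1$, the variable $N-1$ is Poisson with mean $(\rho-1)\tau_1$. Hence
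$$\Pr[N=k+1]=\int_0^\infty e^{-\rho\tau}\frac{((\rho-1)\tau)^k}{k!}\,d\tau=\frac1\rho\Big(1-\frac1\rho\Big)^k .$$
Given the list, the ratios $\tau_2/\tau_1,\dots,\tau_N/\tau_1$ are sorted independent uniform points of $[1,\rho]$. So the output of Learn$(S)$ and the times drawn in step 1 have the joint law of the $\rho_j$-list for $Q_S$ and its normalized times.

Suppose $j<K$ and $z\in S$. Move every point $(f,\tau)$ of the process to $(f,\tau')$, where $\tau'=\tau e^{-\eta\ell(f,z)}$. The result is a Poisson process in which $f$ has rate $Q_S(f)e^{\eta\ell(f,z)}$. This is a constant multiple of $Q_{S-z}(f)$. Its $\rho_{j+1}$-list therefore has the law produced by Learn$(S-z)$.

A point outside the old list satisfies
$$\tau'\ge e^{-\eta}\tau>e^{-\eta}\rho_j\tau_1=\rho_{j+1}\tau_1\ge\rho_{j+1}\tau_1',$$
where $\tau_1'$ is the new time of the old first point. Since $\rho_{j+1}\ge1$, such a point is neither the new first point nor a member of the new list. Thus steps 2 and 3 compute the new list exactly.

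If $j\ge K$, both Delete$(z)$ and Learn$(S-z)$ give the empty state. Induction on $|U|$ shows that the algorithm is perfect. The other claims follow from the definitions of Learn and Delete. ∎

## C. Proofs from Section 4

### C.1 Proof of Theorem 4.1

*Structure of the summary.* The program is feasible, since $v=(0,2)$ satisfies every constraint. The least $\xi$ is the value of a linear program bounded below, so it is attained. The feasible $w$ at this $\xi$ form a closed convex set, so the solution $v$ is unique.

For each linearly dependent family of copies, fix a nontrivial relation $\sum_i\beta_i\phi(z_i)=0$. If all these copies are marked and tight, then $\sum_i\beta_it_i=0$, which has probability zero. Almost surely, then, the tight vectors are linearly independent. In particular, $c$ consists of at most $d+1$ distinct points.

Call a set $c$ of pairs *self-tight* if all its constraints are tight at $v_c$. We claim that a set $c$ of marked pairs is the summary if and only if
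$$c\text{ is self-tight and every other marked constraint holds strictly at }v_c.\tag{3}$$
If (3) holds, then $v_c$ is feasible for the full program and optimal for a relaxation. So $v=v_c$, and the tight set is $c$.

Conversely, let $c$ be the tight set at $v$, and suppose $v_c\ne v$. By uniqueness, either $\xi_c<\xi$, or $\xi_c=\xi$ and $\|w_c\|<\|w\|$. A small step from $v$ towards $v_c$ stays feasible and strictly improves the objective, which is a contradiction. So $v=v_c$, and (3) holds.

*Lightness.* A copy of $z$ is unmarked or strictly satisfied at $v_c$ with probability $1-p\nu_c(z)$. By (3), the density of $P_S$, with respect to counting measure on supports and Lebesgue measure on targets, is
$$\mathbb 1\{c\text{ self-tight}\}\prod_{z\in\mathrm{supp}(c)}p\,n_z\,(1-p\nu_c(z))^{n_z-1}\prod_{z\notin\mathrm{supp}(c)}(1-p\nu_c(z))^{n_z}.$$
Lowering $n_z$ by one divides this by $1-p\nu_c(z)$. If $z\in\mathrm{supp}(c)$, it also multiplies it by $1-1/n_z$. This proves (1) with $\alpha$ as in (2), and $\alpha\le1$ because $\nu_c\le1$.

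*Error.* We may assume $T\ge2(d+1)$, since otherwise the bound exceeds one. On separable data $\xi_c=0$ almost surely. Every misclassified $z$ then has $\nu_c(z)=1$, so
$$\bar\nu_c:=\mathbb E_{z\sim\mathcal D}\,\nu_c(z)\ge\mathrm{err}(w_c).$$
Let $B=\{c:\mathrm{err}(w_c)>\varepsilon\}$. Summing (3) over the possible positions of the tight copies gives
$$\mathbb E_S\,P_S(B)=\sum_{i=0}^{d+1}\binom Ti p^i\;\mathbb E\Big[\mathbb 1\{c\text{ self-tight}\}\,\mathbb 1\{c\in B\}\,(1-p\bar\nu_c)^{T-i}\Big].$$
In the $i$th term, $c$ consists of $i$ independent pairs from $\mathcal D\times\mathrm{Unif}[1,2]$.

If we replace $p$ by $p/2$ and drop the indicator of $B$, this sum equals one, because it is the total probability for the sampler with rate $p/2$. Also $1-p\bar\nu_c\le(1-p\bar\nu_c/2)^2$. Comparing the two sums term by term yields
$$\mathbb E_S\,P_S(B)\le2^{d+1}(1-p\varepsilon/2)^{T-d-1}\le2^{d+1}e^{-p\varepsilon T/4}.$$
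For $\varepsilon=4(d+3+\ln(1/\delta))/(pT)$, the right side is at most $\delta/(2e)$. Theorem 3.2, averaged over $S$ and $U$, completes the proof. ∎

### C.2 An Auxiliary Lemma

**Lemma C.1.** *Let $\mathcal F$ be finite, let $f_0$ minimize $\mathrm{err}$ over $\mathcal F$, and put $H=\ln(2|\mathcal F|/\delta)$. Let $\hat f$ be the predictor of Algorithm 2 after up to $K$ deletions, and let $V=\Pr_x[\hat f(x)\ne f_0(x)]$. With probability at least $1-\delta$,*
$$\mathrm{err}(\hat f)-\mathrm{err}(f_0)\le\sqrt{2VH/T}+\Delta,\qquad\Delta:=\frac{KH/\lambda+K+2H}{T}.$$

**Proof.** By Theorem 3.3, $\hat f\sim Q_{S\setminus U}$. Any $f$ whose mistake count on $S\setminus U$ exceeds that of $f_0$ by more than $H/\eta$ has probability at most $e^{-H}$. So with probability at least $1-\delta/2$, $\hat f$ makes at most $KH/\lambda+K$ more mistakes than $f_0$ on $S$.

For fixed $f$, the variable $\ell(f,z)-\ell(f_0,z)$ lies in $[-1,1]$ and has second moment $\Pr[f\ne f_0]$. By Bernstein's inequality, its mean exceeds its average on $S$ by more than $\sqrt{2\Pr[f\ne f_0]H/T}+2H/T$ with probability at most $e^{-H}$. A union bound over $\mathcal F$ finishes the proof. ∎

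### C.3 Proof of Theorem 4.2

Theorem 3.3 gives the unlearning and memory claims. Write $f_u(x)=\mathrm{sign}(u^\top x)$ for the Bayes classifier. In this model,
$$\mathcal E(f)=\mathbb E\big[|u^\top x|\,\mathbb 1\{f(x)\ne f_u(x)\}\big].\tag{4}$$
Hence $\Pr[f\ne f_u]\le\mu(\gamma)+\mathcal E(f)/\gamma$ for every $f$.

The net point nearest to $u$ disagrees with $f_u$ only where $|u^\top x|\le1/T$. So the best classifier $f_0$ in the net has $\mathcal E(f_0)\le1/T$. By the triangle inequality,
$$V\le2\mu(\gamma)+\frac{\mathcal E(\hat f)+1/T}{\gamma}.$$
Now use Lemma C.1 and $\sqrt{2VH/T}\le\gamma V/2+H/(\gamma T)$:
$$\mathcal E(\hat f)\le\gamma\mu(\gamma)+\frac{\mathcal E(\hat f)}2+\frac3{2T}+\frac H{\gamma T}+\Delta .$$
Rearrange, and substitute $\lambda=1$ and $H\le d\ln(3T)+\ln(2/\delta)$. ∎

### C.4 Proof of Theorem 4.3

*Size and exactness.* Each addition raises $\hat w^\top v$ by at least $\gamma/2$ and raises $\|v\|^2$ by at most $2K+1$. After $n$ additions,
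$$n\gamma/2\le\|v\|\le\sqrt{n(2K+1)},$$
so $n\le m$. Therefore $|C\setminus U|\le m$, and a fresh run on $C\setminus U$ stores exactly $C\setminus U$. This verifies Definition 2.1 with $S'=C$.

*The least squares fit.* Assume $T>m$, since otherwise the risk bound is trivial. Let $X$ be the design matrix, $\Pi$ the projection onto its column space, and $\zeta_i=y_i-u^\top x_i$. Optimality of $\hat w$ gives $\|X(\hat w-u)\|^2\le2\zeta^\top X(\hat w-u)$. Hence $\|X(\hat w-u)\|\le2\|\Pi\zeta\|$.

Condition on $X$, and take a $1/2$-net of the unit sphere of the column space with at most $5^d$ elements. Then $\|\Pi\zeta\|\le2\max_\theta\theta^\top\zeta$, where $\theta$ ranges over the net. Hoeffding's inequality gives $\Pr[\theta^\top\zeta>s]\le e^{-s^2/2}$.

Set $s^2=2(d\ln5+\ln(2/\delta))$. With probability at least $1-\delta/2$, we obtain $\|X(\hat w-u)\|^2\le16s^2$. Each point with $yu^\top x>\gamma$ that lies outside $S_+$ contributes at least $\gamma^2/4$ to this squared norm. There are therefore at most $64s^2/\gamma^2$ such points.

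*Risk.* When the loop stops, every point of $S_+\setminus C$ has $yv^\top x>K$. Removing at most $K$ points of $C$ leaves a vector $w$ with $\|w-v\|\le K$. These points therefore still have $yw^\top x>0$.

It follows that the set
$$B_w=\{z:\ yu^\top x>\gamma,\ yw^\top x\le0\}$$
contains at most $m+64s^2/\gamma^2$ points of $S$. The sets $B_w$, for $w\in\mathbb R^d$, form a class of VC dimension at most $d$. By Theorem E.1, with a further failure probability of $\delta/2$, every such $w$ satisfies
$$\mathcal D(B_w)=O\!\left(\frac{K+d+\log(1/\delta)}{\gamma^2T}+\frac{d\log T}T\right).$$

Suppose $|u^\top x|>\gamma$ and $w$ disagrees with $u$ at $x$. Given $x$, the label equals $f_u(x)$ with probability $(1+|u^\top x|)/2\ge|u^\top x|$, and in that case $z\in B_w$. Thus (4) gives $\mathcal E(w)\le\gamma\mu(\gamma)+\mathcal D(B_w)$. ∎

## D. Proofs from Section 5

### D.1 Proof of Theorem 5.1

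*Lightness.* The rate $r_t(z)$ is determined by $z$ and $C_1,\dots,C_{t-1}$. An inactive point stays inactive, and $\sum_tr_t(z)\le p$. The probability of a summary is
$$P_S(c)=\prod_{t=1}^R\ \prod_{z\in C_t}\big(1-e^{-n_zr_t(z)}\big)\prod_{z\notin C_t}e^{-n_zr_t(z)}.$$
Lower $n_z$ by one. If $z\in C_t$, the factor for round $t$ is multiplied by a number in $[0,1]$ determined by $n_z$ and $r_t(z)$, where we read $0/0$ as $0$. If $z\notin C_t$, it is multiplied by $e^{r_t(z)}$.

The product of these multipliers is at most $e^p\le1/(1-p)$. It involves $n_z$ only if $z\in\mathrm{supp}(c)$. Taking $\alpha$ to be $1-p$ times this product proves (1).

*One round.* Fix a dataset $S$ of size $T$ that is consistent with a member of $\mathcal F$. Let $\delta'=\delta/(4(e+L))$ and $b=C_0(d+\ln(R/\delta'))$ for a large constant $C_0$. Then $b=O(\bar d)$.

Let $W_1=1$. For $t\ge2$, let $W_t$ be the sum of $\omega_t$ over the copies in $S$ that are active in round $t-1$. Call round $t$ *good* if $|C_t|\le32b$ and the mistakes of $f_t$ on $S$ have total $r_t$-weight at most $b$.

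Condition on the earlier rounds, and suppose $W_t\le16b$. The total $r_t$-weight is at most $W_t$. Consider the distribution that gives mass $n_zr_t(z)/(16b)$ to each $z$, and gives the remaining mass to a dummy point on which no hypothesis errs. The set $C_t$ has the law of the non-dummy values seen in $\mathrm{Poisson}(16b)$ independent draws from this distribution.

The number of draws lies in $[8b,32b]$ except with probability $2e^{-2b}$. The mistake sets of $\mathcal F$ have VC dimension at most $d$, and no draw hits the mistake set of $f_t$. By Theorem E.2, for large $C_0$ the round is good with probability at least $1-\delta'/R$.

A good round gives $W_{t+1}\le W_t/2+8b\le16b$. By induction, with probability at least $1-\delta'$ all rounds are good and $W_t\le16b$ for all $t\le R+1$.

*Mistakes of the vote.* Assume this event. A point misclassified by the vote is misclassified in at least $R/2$ rounds, so
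$$\omega_{R+1}(z)\ge T^{-1}8^{R/2}2^{-R/2}=2^R/T\ge1>p.$$
Let $t\le R+1$ be the first index with $\sum_{s\le t}\omega_s(z)>p$. The point is active in all rounds before $t$, so each term $\omega_s(z)$ with $s\le t$ is counted in $W_s$. Every misclassified copy thus contributes more than $p$ to $\sum_{s\le R+1}W_s$. The vote therefore makes at most $16b(R+1)/p$ mistakes on $S$.

*Combining the bounds.* Apply Theorem 3.2 to the set of summaries whose vote makes more mistakes than this on $S$. After deletion, the mistake bound fails with probability at most $\delta/2+e\delta'$.

Except with probability $L\delta'$, each initial slot holds at most $32bR$ points. Deletions never add points.

Majorities of $R$ members of $\mathcal F$ have at most $(2T+1)^{dR}$ patterns on $2T$ points. Theorem E.1 with failure probability $\delta/4$ bounds the error by
$$\frac{32b(R+1)(K+1)}T+\frac{4\big(dR\ln(2T+1)+\ln(16/\delta)\big)}T .$$
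The failure probabilities sum to $\delta$. ∎

### D.2 Proof of Theorem 5.2

The memory bound follows from Theorem 3.3. In Lemma C.1,
$$V\le\mathrm{err}(\hat f)+\mathrm{err}(f_0)=2\,\mathrm{opt}+\mathcal E(\hat f).$$
Therefore $\sqrt{2VH/T}\le2\sqrt{\mathrm{opt}\cdot H/T}+\mathcal E(\hat f)/2+H/T$. Substituting this and rearranging gives the claim. ∎

### D.3 Proof of Theorem 5.3

Set
$$m=\lfloor d/2\rfloor,\qquad n=\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\qquad k=\Big\lfloor\frac{Km}{256\,\varepsilon T}\Big\rfloor,\qquad t=\min\Big\{2^{k-4},\Big\lfloor\frac n{16m}\Big\rfloor\Big\}.$$
The assumed range of $\varepsilon$ forces $d\ge1/c_0$. For small $c_0$ we therefore have $m\ge32$, $4\le k\le m$, $t\ge1$ and $16\varepsilon\le1/2$.

*Step 1: an expander.* There are sets $G(a)\subseteq[n]$ of size at most $m$, indexed by $a\in\{\pm1\}^m$, such that any $t$ distinct indices together cover at least $tm/2$ elements.

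To see this, form each $G(a)$ from $m$ independent uniform draws. Fix $t$ indices. Each of their $tm$ draws repeats an earlier one with conditional probability at most $tm/n\le1/16$. More than half are repeats with probability less than $2^{tm}16^{-tm/2}=2^{-tm}$. There are at most $2^{tm}$ choices of indices, so a suitable $G$ exists.

*Step 2: the class.* The domain consists of points $x_1,\dots,x_m$ and pairs $(i,\beta)\in[n]\times\{\pm1\}$. For $a\in\{\pm1\}^m$ and $g:G(a)\to\{\pm1\}$, define
$$f_{a,g}(x_j)=a_j,\qquad f_{a,g}(i,\beta)=\begin{cases}-1,&i\in G(a)\text{ and }g(i)\ne\beta,\\+1,&\text{otherwise.}\end{cases}$$
There are at most $2^{2m}\le2^d$ such functions, and each determines its pair $(a,g)$.

For $\sigma\in\{\pm1\}^m$ and $\kappa\in\{\pm1\}^n$, let $\mathcal D_{\sigma,\kappa}$ give mass $16\varepsilon/m$ to each $(x_j,\sigma_j)$. It gives mass $(1-16\varepsilon)/n\ge2\varepsilon$ to each $((i,\kappa_i),+1)$. This distribution is realized by $a=\sigma$ and $g=\kappa|_{G(\sigma)}$. Moreover,
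$$\mathrm{err}(f_{a,g})\le\varepsilon\ \Longrightarrow\ |\{j:a_j\ne\sigma_j\}|\le m/16\ \text{ and }\ g=\kappa|_{G(a)}.\tag{5}$$

*Step 3: one trial.* Draw $\sigma$ and $\kappa$ independently and uniformly. Draw $S\sim\mathcal D_{\sigma,\kappa}^T$, and let $I$ be the state after learning.

A *trial* draws a uniform $k$-subset $J\subseteq[m]$ and lets $U_J$ consist of all copies in $S$ of the points $x_j$ with $j\in J$. If $|U_J|\le K$, it runs the update from $I$ on $U_J$ and obtains some $f_{a,g}$. The trial *succeeds* if all of the following hold:

- $|U_J|\le K$, and $a$ differs from $\sigma$ in at least $k/2$ positions of $J$;
- $\mathrm{err}(f_{a,g})\le\varepsilon$;
- $I$ has at most $16M$ bits.

Since $\mathbb E|U_J|=16k\varepsilon T/m\le K/16$, we have $|U_J|\le K$ with probability at least $15/16$. Given $J$ and $S\setminus U_J$, which determine $|U_J|$, the signs $\sigma|_J$ are uniform. A predictor whose law depends only on $S\setminus U_J$ thus differs from them in at least $k/2$ positions with probability at least $1/2$.

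By assumption 1, the first condition has probability at least $15/32-1/16\ge3/8$. By assumption 2 and Markov's inequality, the other two conditions each remove at most $1/16$. A trial therefore succeeds with probability at least $1/4$.

*Step 4: many distinct outputs.* Let $q$ be the success probability conditional on $(\sigma,\kappa,S,I)$. Since $\mathbb Eq\ge1/4$, we have $\Pr[q\ge1/8]\ge1/8$. Run $t$ conditionally independent trials, each starting from the same state $I$.

Fix any $a$ that differs from $\sigma$ in at most $m/16$ positions. A fresh $J$ contains at least $k/2$ of these positions with probability at most $2^k16^{-k/2}=2^{-k}$. By (5), this applies to the index $a$ of every earlier successful trial.

Hence, if $q\ge1/8$ and all earlier trials succeeded, the next trial succeeds with a new index with probability at least $1/8-t2^{-k}\ge1/16$. Let $E$ be the event that all $t$ trials succeed with distinct indices. Then
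$$\Pr[E]\ge2^{-3-4t}.\tag{6}$$

*Step 5: counting states.* The $t$ requests are determined by $\sigma$, the sets $J$, and the multiplicities of $x_1,\dots,x_m$ in $S$. These variables and the update coins are jointly independent of $\kappa$.

Fix a string of at most $16M$ bits, and run the same trials from this string in place of $I$, with an arbitrary output wherever the update is undefined. The outputs are independent of $\kappa$. If their indices are distinct, then by Step 1 their functions $g$ together guess at least $tm/2$ coordinates of $\kappa$. All the guesses are right with probability at most $2^{-tm/2}$.

By (5), the event $E$ implies that this happens for one of fewer than $2^{16M+1}$ strings. Together with (6), this gives
$$2^{-3-4t}\le2^{16M+1-tm/2}.$$
Since $m\ge32$, we obtain $16M\ge tm/2-4t-4\ge tm/4$. Thus $M\ge tm/64$.

Finally, $m\ge d/3$, $k\ge Kd/(768\varepsilon T)-1$, and $m\lfloor n/(16m)\rfloor\ge n/32\ge1/(256\varepsilon)$. The theorem follows for small $c_0$. ∎

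## E. Helpful Theorems

**Theorem E.1** (Vapnik and Chervonenkis; a consequence of Boucheron et al., 2005, Theorem 5.1). *Let $\mathcal B$ be a class of sets with at most $\Gamma$ distinct traces on any $2T$ points. With probability at least $1-\delta$ over $S\sim\mathcal D^T$, every $B\in\mathcal B$ satisfies*
$$\mathcal D(B)\le\frac{2|S\cap B|+4\ln(4\Gamma/\delta)}T,$$
*where points are counted with multiplicity. If $\mathcal B$ has VC dimension at most $d$, Sauer's lemma allows $\Gamma=(2T+1)^d$.*

**Theorem E.2** (Blumer et al., 1989). *There is an absolute constant $C_1$ with the following property. For every class of sets of VC dimension at most $d$ and every distribution, a sample of at least $C_1(d+\ln(1/\delta))$ independent draws hits all members of mass greater than $1/16$, with probability at least $1-\delta$.*
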